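# On the Asymptotic Properties of Random Planar Multidimensional Assignment Problems: A Threshold at $d=\ln n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The planar Multidimensional Assignment Problem (MAP) with $d$ indices of range $n$ asks for a Latin hypercube of least cost. We show that its random version has a sharp threshold at $d=\ln n$. For independent exponential or uniform $[0,1]$ costs, the mean optimal cost per selected cell tends to zero when $n\to\infty$ and $3\le d\le \ln n-7\sqrt{\ln n\ln\ln n}$. It tends to the mean of a single cost when $d\to\infty$ and $d\ge \ln n+2\sqrt{d\ln d}$. For standard normal costs it is $-(1+o(1))\sqrt{2(\ln n-d)}$ in the first range.

The main step is an enumeration. Throughout the first range, the number of feasible solutions is $\exp\{n^{d-1}(\ln n-d+O(\ln\ln n))\}$. Thus the logarithm of the Linial–Luria upper bound on the number of Latin hypercubes is asymptotically correct up to dimension $(1-o(1))\ln n$. This was previously known for fixed dimension.

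**Keywords:** Planar Multidimensional Assignment, Latin Hypercubes, Phase Transition, Asymptotic Results.

## 1 Introduction

The linear assignment problem has two classical extensions to $d\ge3$ indices. The axial MAP selects one entry from every hyperplane of a cost array, and the planar MAP selects one entry from every line. The latter is the integer program

$$
\begin{aligned}
\min\quad & \sum_{i_1=1}^n\cdots\sum_{i_d=1}^n c_{i_1\cdots i_d}\,x_{i_1\cdots i_d}\\
\text{s.t.}\quad & \sum_{i_j=1}^n x_{i_1\cdots i_d}=1\quad\text{for every } j \text{ and all values of the other indices},\\
& x_{i_1\cdots i_d}\in\{0,1\}.
\end{aligned}
$$

Elements of $[n]^d$ are called *cells*. A *line in direction $j$* is obtained by fixing all coordinates except the $j$-th. A feasible solution is a set of $N=n^{d-1}$ cells that meets each line exactly once. We write $\mathcal L(n,d)$ for the set of feasible solutions, and put

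$$\ell=\ln n,\qquad s(n,d)=N^{-1}\ln|\mathcal L(n,d)|.$$

The costs are independent copies of a random variable $c$, and $\bar z^*$ denotes the expected optimal value.

### 1.1 Applications

For $d=3$ the feasible solutions are the Latin squares, and the problem models timetables in which every pair of resources must meet exactly once. For general $d$ they are the Latin hypercubes of dimension $d-1$. These objects also appear as $(d-1)$-ary quasigroups, as high-dimensional permutations, and as maximum distance separable codes of length $d$ and distance two. Our enumeration therefore counts all of them.

### 1.2 Objectives

Grundel, Oliveira and Pardalos [1] studied the random axial MAP as either $n$ or $d$ grows. They found that the selected costs move toward the bottom of the cost distribution in both limits; see [2] for general distributions. Their paper ends by asking for the corresponding theorems for the planar MAP.

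We answer this question with $n$ and $d$ growing together. The two limits behave in opposite ways, and a quantity from [1] suggests where they separate. The first moment calculation there calls for about $e^{d-1}$ cheap candidates for each selected entry. A line of the planar problem has only $n$ candidates, so one expects a change when $e^{d}\approx n$. We consider the two ranges

- **(A)** $n\to\infty$ and $3\le d\le \ell-7\sqrt{\ell\ln\ell}$;
- **(B)** $d\to\infty$ and $d\ge \ell+2\sqrt{d\ln d}$, where $n\ge2$ may be fixed or may vary.

**Theorem 1.1** *In range (A), $s(n,d)=\ln n-d+O(\ln\ln n)$, with an absolute implied constant. In range (B), $s(n,d)\to0$.*

**Theorem 1.2** *Let $c$ have a fixed distribution with finite mean, and let $c_{\min}\ge-\infty$ be the left endpoint of its support. In range (A), $\bar z^*/N\to c_{\min}$. In range (B), $\bar z^*/N\to E[c]$, provided that $E[e^{-\theta c}]<\infty$ for some $\theta>0$.*

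**Theorem 1.3** *Let $c$ be standard normal. In range (A), $\bar z^*=-(1+o(1))N\sqrt{2(\ln n-d)}$. Moreover, as $n\to\infty$, uniformly over all $d\ge3$,*

$$\frac{\bar z^*}{N\sqrt{2\ln n}}=-\sqrt{\Big(1-\frac d{\ln n}\Big)_+}+o(1).$$

Below the threshold, almost all selected cells can be made cheap. Above it, optimization gains nothing to first order over an arbitrary feasible solution.

The upper bounds in Theorem 1.1 follow from the inequality of Linial and Luria [3]. Our main contribution is the lower bound. For fixed $d$, Potapov [4] proved $s(n,d)=\Theta(\ln n)$ by switching, and Keevash [5] proved $s(n,d)=\ln n-d+1+o(1)$ by absorption. For fixed $d$ Keevash's estimate is more precise than ours. However, absorption requires $n$ to be very large in terms of $d$. For example, the explicit bound of [6] for Steiner systems is more than doubly exponential in the strength.

The switching constructions for large $d$ [7] give lower bounds on $s(n,d)$ that decay exponentially in $d$. We know of no earlier bound that keeps $s(n,d)$ away from zero when $d$ is a constant multiple of $\ln n$. In that range even the usual nibble method is inadequate, since its uncovered fraction, about $n^{-1/(d-1)}$ [8], is a constant. Earlier work on random planar costs concerns fixed $d$, chiefly $d=3$; see [9].

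The lower bound has three ingredients.

1. We build a nearly feasible random set of almost maximal entropy, one box at a time. The boxes are taken in lexicographic order, as the lines are in the upper bound of [3]. The state of the process is kept exactly in product form, in the spirit of Burke's theorem on queues [10], so errors are never amplified.
2. We adjust a polylogarithmic number of these sets so that their line sums add up exactly to prescribed values. This uses a repeated collision argument, similar to Wagner's [11].
3. We combine the adjusted sets into one feasible solution whose order is larger by only a polylogarithmic factor. Using linear equations to turn a multiple cover into a single cover is the idea of block spreading [12]. Counting by independent exchanges of parts is as in [4].

Section 2 proves Theorem 1.1. Sections 3 and 4 prove Theorems 1.2 and 1.3, and Section 5 discusses what remains open.

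## 2 The Number of Feasible Solutions of Planar MAPs

A *partial solution* $P$ is a set of cells meeting each line at most once. Its *shadow* $\partial P$ is the set of lines it meets, and $\mathcal N(P)$ is the number of partial solutions with that shadow. A *$p$-random* set contains each cell independently with probability $p$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $h$ for binary entropy, all with natural logarithms.

We use two published inequalities.

**Marton's inequality [13].** *If $\pi$ is a product measure on a finite space with $t$ coordinates, then any law $\mu$ on that space can be coupled with $\pi$ so that the expected number of differing coordinates is at most $\sqrt{t\,\mathrm{KL}(\mu\|\pi)/2}$.*

**The Linial–Luria inequality [3, Theorem 1.6].** *Let $f(0,r)=\ln r$ and $f(t,r)=r^{-1}\sum_{i=1}^r f(t-1,i)$. A set with $r_u\ge1$ cells on each line $u$ in direction $d$ contains at most $\prod_u\exp f(d-1,r_u)$ feasible solutions.*

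Put $f=f(d-1,n)$. Since $f(t,1)=0$, every partial solution $S$ satisfies

$$\#\{L\in\mathcal L(n,d):S\subseteq L\}\le e^{(N-|S|)f}.\tag{1}$$

In particular, $s(n,d)\le f$.

### 2.1 The upper bound

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $\Gamma_t=-\ln(U_1\cdots U_t)$. For $d\le\ell$ and $0\le x\le\ell$, Markov's inequality applied to $\exp(x\Gamma_d/2\ell)$ gives $\Pr(\Gamma_d>d+x)\le e^{-x^2/4\ell}$. Hence, in range (A) and for large $n$,

$$\Pr(\Gamma_d>\ell-100\ln\ell)\le\ell^{-12}.\tag{2}$$

**Proposition 2.1** *The quantity $f$ is nonincreasing in $d$. In range (A), $f\le\ell-d+3$ for large $n$. In range (B), $f\to0$.*

**Proof:** Let $R_0=n$ and $R_{i+1}=\lceil U_{i+1}R_i\rceil$. Then $f=E\ln R_t$ with $t=d-1$, which proves monotonicity.

Iterating $R_{i+1}\le U_{i+1}R_i+1$ gives $R_t\le ne^{-\Gamma_t}+Y$, where $Y\ge0$ and $EY\le2$. Therefore

$$f\le E(\ell-\Gamma_t)_++E\ln(1+Y)\le\ell-t+E(\Gamma_t-\ell)_++\ln3.$$

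In range (A), $E(\Gamma_t-\ell)_+=o(1)$ by (2) and the Cauchy–Schwarz inequality.

For $0<\theta\le1$, the trapezoid rule and concavity give $R^{-1}\sum_{i=0}^{R-1}i^\theta\le(R-1)^\theta/(1+\theta)$. Since $\ln R\le(R-1)^\theta/\theta$, it follows that

$$f\le\theta^{-1}n^\theta(1+\theta)^{-t}\le\theta^{-1}\exp\{-\theta(t-\ell)+t\theta^2/2\}.$$

In range (B), the choice $\theta=2\sqrt{(\ln d)/d}$ makes this at most $e\,\theta^{-1}d^{-2}\to0$. □

For the rest of Section 2 we work in range (A) with $n$ large. Let $q$ and $m$ be the powers of two with

$$\ell^5\le q<2\ell^5,\qquad \frac n{2\ell^3}<q^{12}m\le\frac n{\ell^3}.$$

Put

$$k=q^2-q,\quad \nu=q^3,\quad\lambda=q^{10},\quad n_0=km,\quad N_0=n_0^{d-1},\quad n_1=q^{12}m.$$

We will first construct partial solutions of order $n_0$, then feasible solutions of order $n_1$, and finally feasible solutions of order $n$. Note that $\ln m\ge\ell-63\ln\ell-O(1)$.

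### 2.2 Nearly feasible solutions

Split each coordinate of $Z=[n_0]^d$ into $k$ blocks of size $m$. This divides $Z$ into *boxes* indexed by $b\in[k]^d$, and cuts each line into $k$ *segments*. Define $p$ by $(1-p)^m=1-1/k$. Then

$$1/k\le mp\le1/(k-1).$$

**Proposition 2.2** *Let $M$ be a $p$-random subset of one box, and let $C_\gamma$ indicate that $M$ meets the segment $\gamma$. Let $\xi_\gamma$ be further independent bits, with mean $\beta_j\in(0,1)$ when $\gamma$ has direction $j$. Put $X_\gamma=\max(C_\gamma,\xi_\gamma)$. The relative entropy of the law of $X$ with respect to the product of its marginals is at most $m^dp^2/\prod_j\beta_j$.*

**Proof:** Start from the vector $\xi$ and treat the cells one at a time. With probability $p$, the step for a cell sets the bits of its $d$ segments to one.

Let $\mu$ be the law before a step, and let $\pi$ be the product of its marginals. Let $\mu'$ and $\pi'$ be their images under the step. Write $\mathcal E$ for the event that the $d$ bits concerned all equal one, and put $\alpha=\pi(\mathcal E)\ge\prod_j\beta_j$.

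Two of these $d$ segments share only the current cell, which has not yet been treated. Their bits are therefore independent under $\mu$, and $\mu'(\mathcal E)=p+(1-p)\alpha$. Also $\pi'/\pi=1-p+p\mathbf 1_{\mathcal E}/\alpha$. By data processing and $\ln y\le y-1$,

$$\mathrm{KL}(\mu'\|\pi)=\mathrm{KL}(\mu'\|\pi')+E_{\mu'}\ln\frac{\pi'}{\pi}\le\mathrm{KL}(\mu\|\pi)+\frac{p^2}{\alpha}.$$

Replacing $\pi$ on the left by the product of the marginals of $\mu'$ can only decrease it. Summing over the $m^d$ cells completes the proof. □

A cell of a set is *clashing* if it shares a line with another cell of that set.

**Proposition 2.3** *There is a random set $M\subseteq Z$ such that*

*(i) its restriction to each box is $p$-random;*

*(ii) the expected number of its clashing cells on any given line is at most $28d^3/k$;*

*(iii) $H(M)\ge N_0(\ln n_0-d-1)$.*

**Proof:** *One box.* For a box $b$, put $\beta_j=(k-b_j)/(k-1)$. Define $M_b,C,\xi,X$ as in Proposition 2.2, allowing $\beta_j\in\{0,1\}$, and let $Y_\gamma=X_\gamma-C_\gamma$. For $\gamma$ in direction $j$,

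$$E X_\gamma=\frac{k-b_j+1}k,\qquad EY_\gamma=\frac{k-b_j}k.\tag{3}$$

We construct a triple $(\tilde X,M_b,\tilde Y)$ in which each of $\tilde X$ and $\tilde Y$ has independent coordinates with the means (3).

Call the box *good* if both $m\prod_j\beta_j$ and $m\prod_j(1-\beta_j)$ are at least $k^2$. In a good box, Proposition 2.2 applies to $X$. It also applies to $1-Y_\gamma=\max(C_\gamma,1-\xi_\gamma)$. Using Marton's couplings and fresh randomness, draw $\tilde X$ given $X$, and draw $\tilde Y$ given $Y$. Averaged over the $dm^{d-1}$ segments, each disagreement probability is at most

$$\Big(\frac{m^{d+1}p^2/k^2}{2dm^{d-1}}\Big)^{1/2}\le\frac1{k^2}.$$

Moreover, $E[\,|M_b\cap\gamma|-C_\gamma]=mp-1/k\le2/k^2$. So the error

$$\varepsilon_\gamma=E\big|\,|M_b\cap\gamma|-\tilde X_\gamma+\tilde Y_\gamma\big|$$

has average at most $4/k^2$ in a good box.

In a bad box, take $\tilde X$ independent of $M_b$, and obtain $\tilde Y$ by independent thinning of $\tilde X$. Then $\varepsilon_\gamma\le mp+1/k\le3/k$.

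*Few boxes are bad.* For a uniformly random box, the $\beta_j$ are independent and have the law of $\lfloor kU_j\rfloor/(k-1)\ge U_j-1/k$. The same holds for the $1-\beta_j$. If every $U_j\ge2d/k$, the product of these $d$ variables is at least $\frac12e^{-\Gamma_d}$. By (2), the fraction of bad boxes is at most

$$4d^2/k+2\Pr\big(\Gamma_d>\ln(m/2k^2)\big)\le(4d^2+2)/k.$$

*Joining the boxes.* Give each line of $Z$ a bit, initially one, and visit the boxes in lexicographic order. At box $b$, use the bits of the lines through it as $\tilde X$. Draw $(M_b,\tilde Y)$ from its conditional law given $\tilde X$, and replace those bits by $\tilde Y$.

By induction, the bits of all lines remain independent, and a line with $i$ visited segments has a bit of mean $1-i/k$. Thus each triple has the law constructed above, and $M=\bigcup_bM_b$ satisfies (i).

All bits end at zero, so $\sum_\gamma(\tilde X_\gamma-\tilde Y_\gamma)=1$ along every line $u$. Consequently the average over lines of $E\big||M\cap u|-1\big|$ is at most

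$$\frac4k+\frac{3(4d^2+2)}k\le\frac{14d^2}k.$$

A line with $t\ge2$ cells of $M$ has $t\le2|t-1|$. As there are $dN_0$ lines, the expected number of clashing cells is at most $28d^3N_0/k$.

*Entropy.* Given $\tilde X$, the set $M_b$ is independent of everything drawn earlier. Hence

$$H(M)\ge\sum_bH(M_b\mid\tilde X)=n_0^dh(p)-\sum_bI(M_b;\tilde X).$$

In a good box, the coordinates of $X$ are independent given $M_b$, so

$$I(M_b;\tilde X)\le I(M_b;X)\le\sum_\gamma I(C_\gamma;X_\gamma).$$

In a bad box the left side is zero. With $t=k-b_j+1$ we have $I(C_\gamma;X_\gamma)=h(1/k)-(t/k)h(1/t)$. Since $t\,h(1/t)=t\ln t-(t-1)\ln(t-1)$, the sum along one line is

$$kh(1/k)-\ln k=(k-1)\ln\frac k{k-1}\le1.$$

Finally, $n_0^dh(p)\ge N_0\ln(n_0/2)$. This proves (iii).

To obtain (ii), apply to each coordinate an independent uniformly random permutation that maps blocks to blocks. This preserves (i), does not decrease entropy, and makes all cells equally likely to be clashing. □

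### 2.3 Exact line sums

The next result shows that a random subset of a box is close to an exactly regular one.

**Proposition 2.4** *Let $g\le m$ be a positive multiple of $\nu$. A $(g/m)$-random set $W'\subseteq[m]^d$ can be coupled with a set $W$ that has exactly $g$ cells on every line, so that for each cell $x$*

$$\Pr(x\in W\setminus W')\le\eta\,\frac gm,\qquad\text{where }\eta=o\Big(\frac1{dq}\Big).$$

**Proof:** Write $m=\nu2^a$. Call a function $[m]^t\to\mathbb F_2^a$ *balanced* if it takes every value exactly $\nu$ times on every line. We first bound from below the proportion $\phi_t$ of balanced functions.

Let $G$ be a uniformly random balanced function on $[m]^t$. Its law is invariant under adding a constant. Let $\pi_i$ be the probability that, among $\nu2^i$ independent copies of $G$, every $i$-bit prefix occurs exactly $\nu$ times at every point. Thus $\pi_0=1$.

Take two independent groups of $\nu2^i$ copies, each conditioned on this event. For each point and each $i$-bit prefix, count the copies in the first group that have that prefix and next bit one. These counts form a vector $V$ with $2^im^t$ entries in $\{0,\dots,\nu\}$. Define $V'$ likewise for the second group.

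The union of the groups has the required property for $i+1$ bits exactly when $V=\nu-V'$. Flipping bit $i+1$ in all copies of the second group shows that $\nu-V'$ has the same law as $V$. Two independent variables with a common law agree with probability at least the reciprocal of the number of possible values. Therefore

$$\pi_{i+1}\ge\pi_i^2(\nu+1)^{-2^im^t},\qquad\text{so}\qquad-\ln\pi_a\le a2^{a-1}m^t\ln(\nu+1).$$

Splitting a function on $[m]^{t+1}$ into $m$ slices gives $\phi_{t+1}=\phi_t^m\pi_a$, with $\phi_0=1$. It follows that

$$-\ln\phi_d\le\delta m^d,\qquad\delta=\frac{da\ln(\nu+1)}{2\nu}=O\Big(\frac{\ell^2\ln\ell}{q^3}\Big).$$

By Marton's inequality, a uniformly random balanced function $F$ on $[m]^d$ can be coupled with a uniformly random function $F'$ so that they differ on an expected fraction at most $\eta=\sqrt\delta$ of the cells. After a common random cyclic shift of the coordinates, $\Pr(F(x)\ne F'(x))\le\eta$ for every $x$.

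Choose independently a uniformly random set of $g/\nu$ values. Let $W$ and $W'$ be its preimages under $F$ and $F'$. They have the stated properties, and $(\eta dq)^2=O(\ell^4\ln\ell/q)=o(1)$. □

### 2.4 Completion to feasible solutions

We now give $Z$ an algebraic description. Let $K=\mathbb F_q^2$ and $B=K\times\mathbb F_m$, regarded as additive groups of exponent two, with $K\subseteq B$. Choose distinct one-dimensional subspaces $\Lambda_1,\dots,\Lambda_d$ of $K$. Put

$$S_j=\Lambda_j\times\mathbb F_m,\qquad Z_j=B\setminus S_j.$$

A coordinate $x_j$ of $x\in B^d$ is *special* if $x_j\in S_j$, and *ordinary* otherwise.

Each $Z_j$ consists of $k$ cosets of $\mathbb F_m$. We identify $Z$ with $Z_1\times\dots\times Z_d$, taking these cosets as the blocks. A line of $Z$ in direction $j$ is then a point $u$ of $Z^{(j)}=\prod_{i\ne j}Z_i$. Let $\sigma(u)$ be the sum of its coordinates. For $w\in K$ define

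$$\sigma_w(u)=\begin{cases}\sigma(u)+w&\text{if }u_i+w\in Z_i\text{ for all }i\ne j,\\ \sigma(u)&\text{otherwise.}\end{cases}$$

On a line of $Z^{(j)}$ in direction $i$, adding $w$ to $u_i$ permutes the points to which the first case applies. Hence:

**(F)** *On every line of $Z^{(j)}$, the function $\sigma_w$ takes the same values as $\sigma$, each exactly once.*

Let $\tau_j(u)=\#\{w\in K:\sigma_w(u)\in S_j\}$. This number depends only on the blocks containing the coordinates of $u$.

The $w$ with $\sigma(u)+w\in S_j$ form an affine line of $K$ parallel to $\Lambda_j$. The $w$ to which the second case applies form a union of $d-1$ affine lines in other directions. Therefore

$$q-d\le\tau_j(u)\le dq.$$

On each line of $Z^{(j)}$, exactly a fraction $1/q$ of the points have $\sigma(u)\in S_j$. Indeed, a coset of $S_j$ has $qm$ elements, of which $m$ lie in $S_i$. By (F), the average of $\tau_j$ on each such line is $q$.

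For $x\in Z$, write $x_{-j}$ for $x$ without its $j$-th coordinate, and put

$$\omega(x)=q^2+(d-1)q-\sum_{j=1}^d\tau_j(x_{-j}).$$

This integer is constant on each box. The preceding facts give

$$q^2-d^2q\le\omega\le q^2-q+d^2,\tag{4}$$

$$\text{the average of }\omega\text{ on a line }u\text{ in direction }j\text{ is }q^2-\tau_j(u).\tag{5}$$

**Proposition 2.5** *Let $r$ be a positive integer with $rq^2\le\lambda$. Suppose that $rq^2$ partial solutions $P_e$ in $Z$ are given, and that each line $u$ in each direction $j$ is met by exactly $r(q^2-\tau_j(u))$ of them. Then*

$$\ln|\mathcal L(n_1,d)|\ge\lambda^{d-2}\sum_e\ln\mathcal N(P_e).$$

**Proof:** Let $\mathbb F=\mathbb F_\lambda$ and $r_0=\lambda-rq^2$. Add to the family $r_0$ copies of the partial solution $\{x\in Z:\sum_ix_i=0\}$, and index the resulting family by $e\in\mathbb F$. Choose a map $w:\mathbb F\to K$ that takes every value $r$ times on some $rq^2$ elements and vanishes on the other $r_0$.

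For a line $u$ of $Z$ in direction $j$, put

$$V(u)=\{v\in\mathbb F:\sigma_{w(v)}(u)\in S_j\},\qquad O(u)=\{e\in\mathbb F:P_e\text{ misses }u\}.$$

Both sets have $r\tau_j(u)+r_0\mathbf 1[\sigma(u)\in S_j]$ elements. Fix a bijection $e_u:V(u)\to O(u)$.

Choose distinct $a_1,\dots,a_d\in\mathbb F$. For $y\in\mathbb F^d$ let

$$e(y)=\sum_ia_iy_i,\qquad\psi_j(y)=\sum_i(a_i+a_j)y_i.$$

The function $\psi_j$ does not depend on $y_j$, and it is a bijection in each other variable. It equals $e(y)$ when $\sum_iy_i=0$.

We construct a solution on $(B\times\mathbb F)^d$, which has order $n_1$. Write cells as $(x,y)$ with $x\in B^d$ and $y\in\mathbb F^d$. As a reference, take the feasible solution

$$T=\Big\{(x,y):\sum_ix_i=0,\ \sum_iy_i=0\Big\}.$$

Let $L$ consist of cells of three types.

- **Type 0:** $x\in Z$, $\sum_iy_i=0$ and $x\in P_{e(y)}$.
- **Type 1:** for some $j$, the point $u=x_{-j}$ lies in $Z^{(j)}$, the element $v=y_j$ lies in $V(u)$, $x_j=\sigma_{w(v)}(u)$ and $\psi_j(y)=e_u(v)$.
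- **Type 2:** $(x,y)\in T$ and $x$ has at least two special coordinates.

We check that $L$ meets every line exactly once, according to the number of special coordinates among the line's fixed coordinates.

*No fixed coordinate is special.* Let the direction be $j$. The line determines $u=x_{-j}\in Z^{(j)}$ and $e=\psi_j(y)$. It has one cell of type 0 if $e\notin O(u)$, and none otherwise. It has one cell of type 1 if $e\in O(u)$, namely the one with $y_j=e_u^{-1}(e)$, and none otherwise. It has no cell of type 2.

*Exactly one fixed coordinate, $x_j$, is special.* Let the direction be $i\ne j$, and put $v=y_j$. There is no cell of type 0. As $x_i$ ranges over $Z_i$, the point $u=x_{-j}$ ranges over a line of $Z^{(j)}$. Each such $u$ with $\sigma_{w(v)}(u)=x_j$ gives exactly one cell of type 1, because $\psi_j$ is a bijection in $y_i$. By (F), there is one such $u$ if the cell of $T$ on our line has $x_i$ ordinary, and none if it has $x_i$ special. In the latter case, and only then, that cell of $T$ is of type 2.

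*At least two fixed coordinates are special.* The only cell of $L$ on the line is that of $T$.

Thus $L$ is feasible. For each $y$ with $\sum_iy_i=0$, we may replace $P_{e(y)}\times\{y\}$ by $P'\times\{y\}$, where $P'$ is any partial solution with the same shadow as $P_{e(y)}$. These replacements preserve feasibility and can be made independently. Each $e\in\mathbb F$ equals $e(y)$ for $\lambda^{d-2}$ such vectors $y$, and the bound follows. □

### 2.5 The lower bound

**Proposition 2.6** *We have $s(n_1,d)\ge(1-1/q)^d(\ln n_0-d-2)$.*

**Proof:** Put

$$J=\Big\lfloor\frac\lambda{k\nu q^2}\Big\rfloor\ge q^3,\qquad r=Jk\nu,\qquad\lambda_0=k\nu(q^2-q/2).$$

We construct the family required by Proposition 2.5 in $J$ independent rounds.

*One round.* Take independent copies $M_1,\dots,M_{\lambda_0}$ of the set in Proposition 2.3. In each box their union is $p'$-random, where

$$p'\ge\lambda_0p(1-\lambda_0p)\ge\nu(q^2-q+d^2)/m.$$

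Here we used $p\ge1/(km)$ and $\lambda_0p=n^{-1+o(1)}$.

For a box $b$, put $g_b=\nu\omega(b)$. By (4), we can thin the union in that box to a $(g_b/m)$-random set $W_b'$. Given $W_b'$, draw $W_b$ by Proposition 2.4, and let $W=\bigcup_bW_b$. By (4) and (5), every line $u$ in direction $j$ satisfies

$$|W\cap u|=k\nu(q^2-\tau_j(u))\in[\lambda_0(1-d^2/q),\,\lambda_0].\tag{6}$$

Let $P_e$ consist of the non-clashing cells of $M_e$ that belong to $W$ and to no $M_{e'}$ with $e'<e$. These are disjoint partial solutions contained in $W$. Let $D=W\setminus\bigcup_eP_e$.

A cell of $D$ either lies in some $W_b\setminus W_b'$ or is clashing in some $M_e$. Hence, for every line $u$,

$$E|D\cap u|\le\lambda_0(\eta+28d^3/k)=o\Big(\frac{\lambda_0}{dq}\Big).\tag{7}$$

*Entropy of a round.* Let $(M,P)=(M_e,P_e)$ for an independent uniformly random index $e$. Since $d^2/q\le\ell^{-3}$, equations (6) and (7) give $E|P|\ge(1-2\ell^{-3})N_0$. Also $E|M|\le N_0k/(k-1)$, so $E|M\setminus P|\le3\ell^{-3}N_0$. By subadditivity and concavity,

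$$H(M\setminus P)\le n_0^d\,h(3\ell^{-3}/n_0)=o(N_0),\qquad H(\partial P)\le dN_0\,h(2\ell^{-3})=o(N_0).$$

On the other hand,

$$H(M)\le H(M\setminus P)+H(\partial P)+E\ln\mathcal N(P).$$

Proposition 2.3(iii) now yields

$$E\ln\mathcal N(P)\ge N_0(\ln n_0-d-1-o(1)).\tag{8}$$

*All rounds.* Form the multiset union of the $J$ leftover sets $D$. By (6), (7) and Hoeffding's inequality, it has more than $J\lambda_0/(4dq)$ elements on a given line with probability at most

$$\exp\{-2J/(8dq)^2\}\le\exp(-\ell^3/32).$$

There are at most $\ell\exp(\ell^2)$ lines. So the probability that this happens on any line is at most $\exp(-\ell^2)$.

We always have $0\le\ln\mathcal N(P)\le N_0\ln(n_0+1)$. By (8), there is therefore an outcome in which no line is overloaded and the $J\lambda_0$ partial solutions satisfy

$$\sum\ln\mathcal N(P_e)\ge J\lambda_0N_0(\ln n_0-d-2).$$

Fix such an outcome. Each leftover element shares a line with fewer than $J\lambda_0/(4q)\le Jk\nu q/4$ others. Greedy coloring divides the leftover multiset into $rq^2-J\lambda_0=Jk\nu q/2$ partial solutions, some possibly empty.

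We now have $rq^2$ partial solutions. By (6), they meet each line $u$ in direction $j$ exactly $r(q^2-\tau_j(u))$ times in total. Proposition 2.5 applies, and the result follows from $J\lambda_0\ge\lambda(1-1/q)$ and $\lambda n_0=n_1(1-1/q)$. □

It remains to pass from order $n_1$ to order $n$. We use the singular direct product of quasigroups [14].

**Proposition 2.7** *We have $\ln|\mathcal L(n,d)|\ge(n-2n_1)^{d-1}s(n_1,d)$.*

**Proof:** Let $t=\lfloor n/n_1\rfloor\ge3$. Partition $[n]$ into sets $A_i=\{i\}\times\mathbb Z_{n_1}$ for $i\in[t]$ and a set $A_0$ of size less than $n_1$. Take an idempotent Latin square $\circ$ on $[t]$, which exists for every $t\ge3$. For $i\ne i'$ define

$$(i,a)*(i',a')=(i\circ i',a+a').$$

Fix a Latin square on $A_0$, and extend it to a Latin square on each $A_i\cup A_0$. This is possible because a Latin square of order $v$ is a subsquare of one of every order at least $2v$ [15]. Together these rules define a Latin square $*$ on $[n]$.

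The equation $x_d=(\cdots(x_1*x_2)*\cdots)*x_{d-1}$ defines a feasible solution. Consider sequences $(i_1,\dots,i_{d-1})$ in $[t]$ in which each term after the first differs from the left-to-right $\circ$-product of its predecessors. There are $t(t-1)^{d-2}$ such sequences.

For each of them, the cells of our solution above $A_{i_1}\times\dots\times A_{i_{d-1}}$ form a feasible solution of order $n_1$ on a product of $d$ of the sets $A_i$. These parts are disjoint, and each can be replaced independently by any member of $\mathcal L(n_1,d)$. Since $(t-1)n_1\ge n-2n_1$, the bound follows. □

**Proof of Theorem 1.1:** The upper bounds follow from (1) and Proposition 2.1. In range (A), Propositions 2.6 and 2.7 give

$$s(n,d)\ge(1-2\ell^{-3})^{d}(1-1/q)^d(\ln n_0-d-2)=\ell-d-O(\ln\ell).\qquad\square$$

## 3 Mean Optimal Costs of Exponentially and Uniformly Distributed Random Planar MAPs

We treat general distributions first. The enumeration implies that a very sparse random set nearly contains a feasible solution. This step adapts the spread lemma of Alweiss, Lovett, Wu and Zhang [16], using the planting proof of [17].

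**Proposition 3.1** *In range (A) there are $\kappa\to0$ and $\rho=\exp\{-(1-o(1))(\ell-d)\}$ with the following property. With probability at least $1-2e^{-N}$, some feasible solution has at most $\kappa N$ cells outside a $\rho$-random set $G\subseteq[n]^d$.*

**Proof:** Put $\Delta=f-s(n,d)$. By Section 2, $0\le\Delta=O(\ln\ell)$ and $f=(1+o(1))(\ell-d)$. Let

$$\kappa=\sqrt{(\Delta+3)/f}\to0,\qquad\rho=e^{-(1-\kappa)f}.$$

Take independent uniformly random feasible solutions $L$ and $L''$, independent of $G$. By (1), $\Pr(S\subseteq L'')\le e^{\Delta N-f|S|}$ for every set $S$ of cells.

Let $A=G\cup L$. The law of $A$ has density

$$\Psi(A)=\rho^{-N}\Pr(L''\subseteq A\mid A)$$

with respect to the law of $G$. Hence $\Pr(\Psi(A)\le e^{-N})\le e^{-N}$.

Choose $L'$ uniformly among the feasible solutions contained in $A$. Given $L$ and $L''$, the probability that $L''\subseteq A$ is $\rho^{N-|L\cap L''|}$. Therefore

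$$
\begin{aligned}
\Pr\big(|L\cap L'|>\kappa N,\ \Psi(A)>e^{-N}\big)
&\le e^N E\Big[\rho^{-|L\cap L''|}\,\mathbf 1\{|L\cap L''|>\kappa N\}\Big]\\
&\le e^N2^Ne^{\Delta N-\kappa^2fN}\le e^{-N}.
\end{aligned}
$$

The second inequality sums over the at most $2^N$ possible sets $L\cap L''$. Since $L'\setminus G\subseteq L\cap L'$, the proposition follows. □

**Proof of Theorem 1.2:** Write the costs as $c_x=F^{-1}(U_x)$, where $F$ is the distribution function of $c$ and the $U_x$ are independent and uniform.

In range (A), let $G=\{x:U_x\le\rho\}$. As a function of $G$ alone, choose a feasible solution with the fewest cells outside $G$. By Proposition 3.1, the expected number of such cells is $o(N)$.

Given $G$, a cell in $G$ has expected cost $c_-=E[F^{-1}(U)\mid U\le\rho]$. A cell outside $G$ has expected cost $c_+=E[F^{-1}(U)\mid U>\rho]$. Thus

$$\bar z^*/N\le(1-o(1))c_-+o(1)c_+.\tag{9}$$

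As $\rho\to0$, we have $c_-\to c_{\min}$ and $c_+\to E[c]$. Since $\bar z^*/N\ge c_{\min}$, the first assertion follows.

For the second assertion, any fixed solution gives $\bar z^*/N\le E[c]$. Jensen's inequality gives

$$e^{-\theta\bar z^*}\le|\mathcal L(n,d)|\,\big(E[e^{-\theta c}]\big)^N,$$

that is,

$$\bar z^*/N\ge-\theta^{-1}\big(s(n,d)+\ln E[e^{-\theta c}]\big).\tag{10}$$

In range (B), $s(n,d)\to0$. Passing to that limit and then letting $\theta\downarrow0$ completes the proof. □

**Corollary 3.2** *For exponential costs with mean $\mu$, the ratio $\bar z^*/N$ tends to $0$ in range (A) and to $\mu$ in range (B). For uniform costs on $[a,b]$, the limits are $a$ and $(a+b)/2$, respectively.*

In particular, for fixed $n\ge2$ and $d\to\infty$, the cost per selected cell tends to the mean of the distribution. For the axial MAP it tends to the left endpoint [1, 2].

## 4 Mean Optimal Costs of Normally Distributed Random Planar MAPs

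For normal costs, the two preceding estimates agree to first order.

**Proof of Theorem 1.3:** Since $\ln E[e^{-\theta c}]=\theta^2/2$, optimizing (10) gives

$$\bar z^*/N\ge-\sqrt{2s(n,d)}\ge-\sqrt{2f}.\tag{11}$$

In range (A), $f=(1+o(1))(\ell-d)$. The normal tail estimate also gives

$$c_-\le F^{-1}(\rho)=-(1+o(1))\sqrt{2\ln(1/\rho)}=-(1+o(1))\sqrt{2(\ell-d)},$$

while $c_+\to0$. Equations (9) and (11) prove the first assertion, and hence the second in range (A).

If $d>\ell-7\sqrt{\ell\ln\ell}$, then Proposition 2.1 gives $f=O(\sqrt{\ell\ln\ell})$. By (11) and $\bar z^*\le0$, we have $\bar z^*/N=o(\sqrt\ell)$. In this range $(1-d/\ell)_+=o(1)$ as well, so the second assertion holds for all $d$. □

## 5 Conclusion

The random planar MAP changes behavior at $d=(1+o(1))\ln n$. In range (A) there are $(n/e^d)^{(1+o(1))N}$ feasible solutions, and the optimal cost per cell reaches the bottom of the cost distribution. In range (B) there are $e^{o(N)}$ feasible solutions. There, under the moment assumption of Theorem 1.2, the optimal cost per cell is asymptotically the mean.

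Three questions remain. We have not determined the behavior inside the window of width $O(\sqrt{\ln n\ln\ln n})$ between the two ranges. Our construction loses $O(\ln\ln n)$ in $s(n,d)$, and we do not know whether Keevash's error term $o(1)$ holds throughout range (A). Finally, for exponential costs in that range we obtain the limit of $\bar z^*/N$ but not its order of magnitude, because a vanishing fraction of the selected cells is not controlled. The first moment suggests the order $e^{d}/n$.

## References

[1] D.A. Grundel, C.A.S. Oliveira, and P.M. Pardalos. Asymptotic properties of random multidimensional assignment problems. *Journal of Optimization Theory and Applications*, 122:487–500, 2004.

[2] P.A. Krokhmal, D.A. Grundel, and P.M. Pardalos. Asymptotic behavior of the expected optimal value of the multidimensional assignment problem. *Mathematical Programming*, 109:525–551, 2007.

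[3] N. Linial and Z. Luria. An upper bound on the number of high-dimensional permutations. *Combinatorica*, 34:471–486, 2014. Theorem numbering follows arXiv:1106.0649.

[4] V.N. Potapov. On the number of SQSs, latin hypercubes and MDS codes. arXiv:1510.06212.

[5] P. Keevash. The existence of designs II. arXiv:1802.05900.

[6] P. Keevash. A short proof of the existence of designs. arXiv:2411.18291.

[7] V.N. Potapov and D.S. Krotov. On the number of $n$-ary quasigroups of finite order. *Discrete Mathematics and Applications*, 21:575–585, 2011.

[8] N. Alon, J.H. Kim, and J. Spencer. Nearly perfect matchings in regular simple hypergraphs. *Israel Journal of Mathematics*, 100:171–187, 1997.

[9] A. Frieze and G.B. Sorkin. Efficient algorithms for three-dimensional axial and planar random assignment problems. *Random Structures and Algorithms*, 46:160–196, 2015.

[10] P.J. Burke. The output of a queuing system. *Operations Research*, 4:699–704, 1956.

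[11] D. Wagner. A generalized birthday problem. In *Advances in Cryptology, CRYPTO 2002*. Springer, 2002.

[12] J.L. Blanchard. A construction for Steiner 3-designs. *Journal of Combinatorial Theory, Series A*, 71:60–66, 1995.

[13] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

[14] A. Sade. Produit direct-singulier de quasigroupes orthogonaux et anti-abéliens. *Annales de la Société Scientifique de Bruxelles, Série I*, 74:91–99, 1960.

[15] T. Evans. Embedding incomplete Latin squares. *American Mathematical Monthly*, 67:958–961, 1960.

[16] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[17] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347.
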